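# Do We Still Need Large Batches Once the Gradient Bias Is Gone? A Memory Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning works best with large batches. A common explanation is that minibatch gradients of the contrastive loss are biased, and several methods use auxiliary variables to correct them. We show that a second obstacle survives every such correction. For any $K$ up to order $e^{1/\beta}$, where $\beta$ is the temperature, we construct smooth, strongly convex contrastive problems with $K$ clusters and $d$ parameters. On these problems, every learner with $Bd$ bits of memory has excess loss $\Omega(K/(BN))$ after $N$ random samples. The learner may use any surrogate loss, auxiliary variables and amount of computation. When the training set has $\Theta(K)$ examples, a whole epoch is therefore worth only $O(B)$ samples of a decomposable problem. An algorithm that realizes the Gamma auxiliary variable as a waiting time matches the bound up to a factor $\log^2N$. The proof rests on an information inequality for streams of vectors whose bound does not grow with their dimension.

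## 1 Introduction

Contrastive learning pulls two views of an example together and pushes them away from all other data. Its standard implementations keep many negatives at hand, either in a large batch [6] or in a long queue [10]. Ordinary risk minimization needs neither: on a strongly convex problem, stochastic gradient descent with batch size one already has excess risk $O(1/N)$ [15].

Chen et al. [5] attribute the difference to gradient bias. The contrastive loss has an expectation inside a logarithm, so a minibatch misestimates its gradient. They attach a Gamma variable to each anchor to make the loss decomposable. Yuan et al. [22] pursue the same goal with a moving average for each example. These works raise a basic question: *can a good enough correction make small batches as effective as large ones?*

A negative answer has to cover methods that have not yet been designed. We therefore restrict only the amount of information that a learner carries from one sample to the next. Our contributions are as follows.

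- We prove that, in the worst case and under random sampling, memory for $B$ vectors multiplies the number of samples needed by $K/B$. Here $K$ can be of order $e^{1/\beta}$. The bound holds for any number of epochs and, up to a logarithm, under random reshuffling.
- We give an algorithm that attains this rate up to logarithms. This determines the trade-off between samples and memory.
- We prove the underlying information inequality for vector observations. The known scalar trade-off [13] loses its force once the learner has one bit per cluster, which per-example auxiliary variables already provide. Ours remains in force until the learner has one *vector* per cluster.

## 2 The Memory Cost of Contrastive Learning

### 2.1 Setup

A training set has $n$ examples. Example $i$ has an augmentation distribution $\mathcal A_i$, and $P=\frac1n\sum_i\mathcal A_i$. An encoder $f_\theta$, with $\theta\in\Theta\subset\mathbb R^d$, maps views to unit vectors. Write $\ell_\theta(x,y)=f_\theta(x)^\top f_\theta(y)/\beta$. The contrastive loss with infinitely many negatives [18, 5] is

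$$\mathcal L(\theta)=-\mathbb E\,\ell_\theta(x,x^+)+\mathbb E_{x\sim P}\log\mathbb E_{y\sim P}\,e^{\ell_\theta(x,y)},$$

where $x,x^+$ are independent views of a uniformly random example.

**Learners** At time $t$, a sampler picks an index $i_t$ and supplies two fresh views $x_t,x_t^+\sim\mathcal A_{i_t}$. Indices are either independent and uniform, or follow a new random permutation in each epoch. An *$S$-bit learner* knows the encoder and keeps a state

$$M_t=F_t(M_{t-1},x_t,x_t^+,i_1,\dots,i_t)\in\{0,1\}^S .$$

It outputs $\hat\theta\in\Theta$ as a function of $M_N$ and the indices. All these maps are arbitrary and may share unlimited randomness. Computation within a step and the entire index history are free.

**Regular problems** Define

$$A_\theta(x,y)=e^{\ell_\theta(x,y)-1/\beta}\in(0,1],\qquad p_\theta(x)=\mathbb E_yA_\theta(x,y),$$

$$K_\theta=\mathbb E_x\frac1{p_\theta(x)},\qquad H_\theta=\mathbb E_y\Big(\mathbb E_x\frac{A_\theta(x,y)}{p_\theta(x)}\Big)^2\ge1 .$$

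The quantity $K_\theta$ is an effective number of clusters. The quantity $H_\theta$ is large only when a few negatives attract much of the softmax weight. Fix a sufficiently large absolute constant $C_0$. We call a problem *$K$-regular* if:

1. $\Theta$ is a ball of radius at most one about the origin, and a view is described by at most $C_0d$ bits.
2. On $\Theta$, we have $|\nabla\ell_\theta|\le C_0$ and $C_0^{-1}I\preceq\nabla^2\mathcal L\preceq C_0I$, and $\nabla\mathcal L$ vanishes at some point.
3. On $\Theta$, we have $p_\theta(x)\ge1/(C_0K)$ and $H_\theta\le C_0$.

Throughout, $|\cdot|$ is the Euclidean norm, $\odot$ is the coordinatewise product, and $c,C$ are positive absolute constants that may change between lines.

### 2.2 A Lower Bound for Every Learner

**Theorem 1.** *Let $0<\beta\le1/2$, $1\le K\le ce^{1/\beta}$ and $d\ge\beta^{-2}$, and let $n$ be a multiple of $3K$. There is a family of $K$-regular problems with $n$ examples, sharing one encoder into $\mathbb R^{2d+1}$, with the following property. Let $B\ge1$. Under independent sampling with $N\ge K$, every $Bd$-bit learner satisfies*

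$$\mathbb E\,\mathcal L(\hat\theta)-\min_\Theta\mathcal L\ \ge\ c\,\frac{K}{BN}$$

*on some member of the family. Under random reshuffling with $N\ge n$, the bound is $cK/(BN\log n)$. The same bounds hold for the mean squared error of any $Bd$-bit estimator of $\nabla\mathcal L(0)$.*

For $n=3K$ and $N=En$, the first bound is of order $1/(BE)$. A decomposable problem has error $O(1/(nE))$ after the same $E$ epochs. The memory size has replaced the size of the training set.

**On auxiliary variables** Suppose a method stores $B_0$ views or embeddings, a constant number of parameter-sized vectors, and a constant number of scalars per example, all in $w$-bit arithmetic. It is a learner with

$$B=O\big(w(B_0+n/d)\big).$$

For $d\ge n$, the per-example scalars change only the constant, however they are updated and used. With batch size $B_0$ and independent sampling, reaching a small excess loss $\varepsilon$ then takes $\Omega(K/(wB_0^2\varepsilon))$ iterations. This covers the corrections in [5, 22].

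**Why the bound holds** In our construction, the gradient depends on how an example correlates with its near neighbors. A single sample says nothing about that correlation. It is useful only if the learner remembers a neighbor, or retains the sample until a neighbor arrives. Storing $B$ examples achieves this for about a fraction $B/K$ of the samples. The main work is to show that sketches, codes and learned summaries do no better.

### 2.3 A Matching Algorithm

The gradient of the loss is

$$\nabla\mathcal L=-\mathbb E\nabla\ell_\theta(x,x^+)+\mathbb E_x\mathbb E_{y\sim Q_\theta(\cdot|x)}\nabla\ell_\theta(x,y),\qquad Q_\theta(dy|x)=\frac{A_\theta(x,y)}{p_\theta(x)}P(dy).$$

Let an anchor $x$ accept each arriving negative $y$ with probability $A_\theta(x,y)$. The first accepted negative has law $Q_\theta(\cdot|x)$. If negatives arrive on a unit-rate Poisson clock, the waiting time is $\mathsf{Gamma}(1,p_\theta(x))$. Up to scale, this is the auxiliary variable of [5], obtained without estimating its rate.

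We let many anchors wait on one stream. Fix $\theta$, a bound $K\ge K_\theta$ and an integer $T\ge2$. Put $\lambda=1+2\ln T$ and $r=\min\{1,B/(6\lambda K)\}$. Start with an empty pool and $\hat g=0$, and repeat the following for $t=1,\dots,2T$.

- **Admission**: If $t\le T$, draw $(x_t,x_t^+)$ and subtract $\nabla\ell_\theta(x_t,x_t^+)/T$ from $\hat g$. Put $x_t$ in the pool with probability $r$. If the pool would exceed $B$ views, return zero.
- **Acceptance**: Take a view $y_t$ from a new sample. Each $x$ in the pool independently accepts it with probability $A_\theta(x,y_t)$.
- **Update**: Each accepting anchor adds $\nabla\ell_\theta(x,y_t)/(rT)$ to $\hat g$ and leaves the pool.

Finally, project $\hat g$ onto the ball of radius $2G$, where $G$ bounds $|\nabla\ell_\theta|$. The procedure uses $3T$ samples.

**Theorem 2.** *Under independent sampling, for any encoder and any integer $B\ge2\log_2T$,*

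$$\mathbb E|\hat g-\nabla\mathcal L(\theta)|^2\le CG^2\Big(\frac{\lambda K/B+H_\theta}{T}+q^2\Big),\qquad q=P\{p_\theta(x)<\lambda/T\}\le\frac{\lambda K}T .$$

*Moreover, $K_\theta\le(1+1/\beta)e^{1/\beta}$ always holds.*

The last statement shows that Theorem 1 reaches the largest possible number of clusters, up to a factor $O(1/\beta)$. Combining the two theorems gives the trade-off.

**Theorem 3.** *Let $\beta,K,d,n$ be as in Theorem 1. Suppose $C\log(Nd)\le B\le K$ and $N\ge CK\log^2N$. Under independent sampling, the minimax excess loss $\mathcal R$ of $Bd$-bit learners over $K$-regular problems satisfies*

$$c\,\frac K{BN}\ \le\ \mathcal R\ \le\ C\,\frac{K\log^2N}{BN}.$$

## 3 Conclusion

Gradient bias can be made negligible with little memory, but the sample efficiency of large batches cannot be recovered in that way. Up to logarithms, the rate $1/N$ requires memory for one vector per cluster, and that much memory suffices.

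The result is a worst-case statement about the contrastive objective, and it makes no claim about downstream accuracy. It assumes that the data are seen through fresh views supplied by a random sampler. It does not cover learners that choose their examples, as in hard-negative mining, or that inspect the distributions $\mathcal A_i$ directly. We leave open the case of deterministic views that are read repeatedly, as well as the factor $\log^2N$.

## References

[1] J. Acharya, S. Bhadane, P. Indyk, Z. Sun. Estimating entropy of distributions in constant space. NeurIPS, 2019.

[2] M. Aliakbarpour, A. McGregor, J. Nelson, E. Waingarten. Estimation of entropy in constant space with improved sample complexity. arXiv:2205.09804.

[3] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[4] M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

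[5] C. Chen et al. Why do we need large batchsizes in contrastive learning? A gradient-bias perspective. NeurIPS, 2022.

[6] T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.

[7] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. COLT, 2019.

[8] A. Garg, T. Ma, H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. NeurIPS, 2014.

[9] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[10] K. He, H. Fan, Y. Wu, S. Xie, R. Girshick. Momentum contrast for unsupervised visual representation learning. CVPR, 2020.

[11] Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116.

[12] D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.

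[13] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.

[14] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.

[15] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

[16] B. Wang, T. Yang. Finite-sum coupled compositional stochastic optimization: theory and applications. ICML, 2022.

[17] B. Wang, T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277.

[18] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[19] N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405.

[20] Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

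[21] C.-Y. Yau et al. EMC²: efficient MCMC negative sampling for contrastive learning with global convergence. ICML, 2024.

[22] Z. Yuan et al. Provable stochastic optimization for global contrastive learning: small batch does not harm performance. ICML, 2022.

## A More Related Work

**Small-Batch Contrastive Learning** Auxiliary variables [5], moving averages [22, 16] and Markov chains over negatives [21] have all been used to optimize the contrastive loss with small batches. Oracle lower bounds for coupled compositional problems are known for a prescribed class of updates [17]. Other work bounds the error caused by finitely many negatives [11, 19], or the mutual information that a finite sample can certify [12]. *Theorem 1 applies to the contrastive loss itself and leaves the update rule unrestricted.*

**Estimation with Limited Memory** Hiding a signal behind random signs goes back to Paninski [14]. Diakonikolas et al. [7] proved memory lower bounds for that construction, using the fact that $S$ bits reveal only $O(S/K)$ information about the next sign. Waiting times for repeated symbols are used in small-space entropy estimation [2], which builds on [1].

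The closest result is the lower bound $\Omega(K/(S\varepsilon^2))$ for entropy estimation [13], where each block of about $K$ samples contributes $O(S)$ information about a scalar. We use the same division into blocks. Applying a scalar bound to each of $d$ coordinates, however, grants every coordinate the whole memory and loses a factor $d$. Direct-sum theorems avoid such a loss in communication-limited mean estimation [8]. *Lemma 5 bounds the information in all coordinates together by $O(S)$ per block, even when past indices are free.*

**Information Inequalities** We convert information into risk by the van Trees argument [9], as in [3, 20]. Our chain-rule accounting of what a later state retains about earlier samples follows [4]. The acceptance step in Section 2.3 is classical rejection sampling. *The additional ingredient is a reverse martingale that accounts for what the learner has forgotten about the clusters.*

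## B An Information Inequality for Streams of Vectors

Write $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. Mutual information is measured in nats.

**Lemma 4.** *Suppose the coordinates $X_e$ of $X$ are independent given $W$, and $h_e(X_e,W)\in[-1,1]$ has mean zero given $W$. Then*

$$\sum_e\mathbb E\big(\mathbb E[h_e\mid W,M]\big)^2\le2I(X;M\mid W).$$

*The right side is at most $2S$ if $M$ takes at most $2^S$ values.*

*Proof.* Pinsker's inequality bounds the $e$-th term by $2I(X_e;M\mid W)$. Conditional independence gives $\sum_eI(X_e;M\mid W)\le I(X;M\mid W)$. □

We now describe the streams to which the inequality applies.

- **Table**: The array $z=(z_{jk})_{j\le K,\,k\le d}$ has independent, finite-valued entries. Each $\chi_{jk}\in[-1,1]$ is a mean-zero function of $z_{jk}$. Rows are written $z_j$ and $\chi_j$.
- **Noise**: At time $t$ we have $\nu_t=(c_t,\eta_t,U_t)$, where $c_t\subset[d]$ and $\eta_t$ has $d$ independent coordinates. The table, the index sequence, and all the $c_t,\eta_t,U_t$ are mutually independent.
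- **Observation**: The index $i_t$ determines a row $j_t$. It also determines whether the *blank set* $C_t$ is $c_t$ or empty. The observation is a function of $i_t$, $\nu_t$ and $(z_{j_tk})_{k\notin C_t}$.
- **State**: The initial state is constant. Each $M_t\in\{0,1\}^S$ is a function of $M_{t-1}$, the observation and $i_{\le t}$.
- **Score**: Each $\zeta_{tk}\in[-1,1]$ is a function of $(i_t,c_t,\eta_{tk})$. It has mean zero over $\eta_{tk}$ and vanishes when $k\notin C_t$.

Call an interval $(t_0,t_1]$ of length $L$ *spread* if, for all $t$ in it and all $j$,

$$\Pr\big(j_t=j\mid i_u:\ u\le t_1,\ u\ne t\big)\le2/L .$$

The same inequality then holds when we condition on fewer of these indices.

**Lemma 5.** *Suppose $\{1,\dots,N\}$ is partitioned into $J$ spread intervals. Every $\mathbb R^d$-valued function $\phi$ of $(M_N,i_{\le N},z)$ satisfies*

$$\Big|\mathbb E\Big\langle\phi,\sum_{t=1}^N\zeta_t\odot\chi_{j_t}\Big\rangle\Big|\le14\sqrt{SJ}\,\|\phi\| .$$

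*Proof.* Let $\mathcal F_t=\sigma(z,i_{\le t},\nu_{\le t})$ and $\phi_t=\mathbb E[\phi\mid\mathcal F_t]$. Then $\phi_t$ is a function of $(M_t,i_{\le t},z)$.

Fix a spread interval $I=(t_0,t_1]$ of length $L$. Put $\psi_s=\phi_s-\phi_{t_0}$ and $Y_I=\sum_{t\in I}\zeta_t\odot\chi_{j_t}$. The summands are martingale differences, so $\mathbb E\langle\phi,Y_I\rangle=\mathbb E\langle\psi_{t_1},Y_I\rangle$. We will prove

$$|\mathbb E\langle\psi_{t_1},Y_I\rangle|\le14\sqrt S\,\|\psi_{t_1}\|.\tag{1}$$

The increments $\psi_{t_1}$ of different intervals are orthogonal, and their squared norms sum to at most $\|\phi\|^2$. The lemma therefore follows from (1) by Cauchy–Schwarz.

For $t_0\le s\le t_1$, let $V_j^s=\zeta_t$, where $t$ is the last visit to row $j$ in $(t_0,s]$. Set $V^s_j=0$ if there is no such visit. For weights $w_j\in[0,1]$ that depend only on $i_{\le s}$, define

$$\Pi_s(w)=\sum_jw_jV_j^s\odot\chi_j .$$

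Steps 1–3 establish

$$|\mathbb E\langle\psi_s,\Pi_s(w)\rangle|\le4\sqrt S\,\|\psi_s\|.\tag{2}$$

*Step 1: a reverse filtration.* Fix $s$. For $t_0<t\le s$, let

$$W_t=\big(i_{\le s},\,M_{t-1},\,c_t,\,(z_{j_tk})_{k\notin C_t},\,z_{j_{t+1}},\dots,z_{j_s}\big),\qquad\mathcal H_t=\sigma(W_t,\nu_t,\dots,\nu_s).$$

This information suffices to run the learner from time $t$ to time $s$. Hence $M_t,\dots,M_s$ are $\mathcal H_t$-measurable, and $\mathcal H_t\supset\mathcal H_{t+1}$.

The variables $(\eta_t,U_t,\nu_{t+1},\dots,\nu_s)$ are independent of $(W_t,z,M_{t_0})$. Consequently,

$$\text{the law of }(z,M_{t_0})\text{ given }\mathcal H_t\text{ depends only on }W_t.\tag{3}$$

Put $\bar\chi_t=\mathbb E[\chi_{j_t}\mid\mathcal H_t]$ and $\delta_t=\chi_{j_t}-\bar\chi_t$. By (3), $\bar\chi_t$ is a function of $W_t$. With $\tilde w_t=w_{j_t}\mathbf 1\{j_t\notin\{j_{t+1},\dots,j_s\}\}$, we have

$$\Pi_s(w)=\sum_t\tilde w_t\,\zeta_t\odot\bar\chi_t+\sum_t\tilde w_t\,\zeta_t\odot\delta_t.\tag{4}$$

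*Step 2: what the learner remembers.* The $t$-th term of the first sum has mean zero given $(z,i_{\le s},\nu_{<t},c_t)$, and these variables determine the earlier terms. The terms are therefore orthogonal.

To bound one of them, condition on $c_t$ and on all indices up to time $s$ except $i_t$. Let $F=\{j_{t+1},\dots,j_s\}$, and let $z'$ consist of the entries outside $F^c\times c_t$. The conditional law of $(M_{t-1},z)$ does not depend on $i_t$. The term vanishes unless $j_t\notin F$ and $C_t=c_t$. In that case, every table entry in $W_t$ belongs to $z'$. By spreadness, Jensen's inequality and Lemma 4, its conditional second moment is at most

$$\frac2L\sum_{j\notin F}\sum_{k\in c_t}\mathbb E\big(\mathbb E[\chi_{jk}\mid M_{t-1},z']\big)^2\le\frac{4S}L .$$

There are at most $L$ terms, so the first sum in (4) has norm at most $2\sqrt S$.

*Step 3: what the learner has forgotten.* Let $\gamma_t=\mathbb E[\psi_s\odot\delta_t\mid\mathcal H_t]$. We have $\mathbb E[\delta_t\mid\mathcal H_t]=0$ and $\mathbb E[\delta_{tk}^2\mid\mathcal H_t]\le1$. For $u>t$, both $\gamma_u$ and $\delta_u$ are $\mathcal H_t$-measurable. Thus, for each $k$, the variables $\gamma_{tk}\delta_{tk}$ are orthogonal, and

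$$\sum_t\mathbb E\gamma_{tk}^2=\mathbb E\Big[\psi_{sk}\sum_t\gamma_{tk}\delta_{tk}\Big]\le\|\psi_{sk}\|\Big(\sum_t\mathbb E\gamma_{tk}^2\Big)^{1/2}.$$

Rearranging and summing over $k$ gives

$$\sum_t\|\gamma_t\|^2\le\|\psi_s\|^2.\tag{5}$$

Now $\psi_s$ is a function of $(M_{t_0},M_s,i_{\le s},z)$, and $M_s$ is $\mathcal H_t$-measurable. By (3), $\gamma_t$ is a function of $(W_t,M_s)$. In particular, it depends on $\eta_t$ only through $M_s$. Define

$$\bar\zeta_t=\mathbb E[\zeta_t\mid z,i_{\le s},\nu_{<t},c_t,M_s].$$

Since $\zeta_t$ and $\tilde w_t$ are $\mathcal H_t$-measurable,

$$\mathbb E\langle\psi_s,\tilde w_t\zeta_t\odot\delta_t\rangle=\mathbb E[\tilde w_t\langle\gamma_t,\zeta_t\rangle]=\mathbb E[\tilde w_t\langle\gamma_t,\bar\zeta_t\rangle].$$

Lemma 4 and the chain rule give

$$\sum_t\|\bar\zeta_t\|^2\le2\sum_tI(\nu_t;M_s\mid z,i_{\le s},\nu_{<t})\le2S .$$

By (5) and Cauchy–Schwarz, the second sum in (4) contributes at most $\sqrt{2S}\,\|\psi_s\|$. Together with Step 2, this proves (2).

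*Step 4: repeated rows.* Each visit to a row is either its last in $I$ or is followed by a next visit. Hence

$$Y_I=\Pi_{t_1}(\mathbf 1)+\sum_{s\in I}R_s,\qquad R_s=V^{s-1}_{j_s}\odot\chi_{j_s}.$$

We have $\mathbb E[R_s\mid\mathcal F_{s-1}]=\frac2L\Pi_{s-1}(w)$, where $w_j=\frac L2\Pr(j_s=j\mid i_{<s})\in[0,1]$. Writing $\Delta_s=\phi_s-\phi_{s-1}$, we obtain

$$\mathbb E\langle\psi_{t_1},R_s\rangle=\mathbb E\langle\psi_s,R_s\rangle=\frac2L\,\mathbb E\langle\psi_{s-1},\Pi_{s-1}(w)\rangle+\mathbb E\langle\Delta_s,R_s\rangle .$$

By (2), the first terms on the right sum to at most $8\sqrt S\|\psi_{t_1}\|$ in absolute value.

For the second terms, note that $\Delta_s$ is a function of $(M_{s-1},i_{\le s},\nu_s,z)$. Also, $(i_s,\nu_s)$ is independent of $\mathcal F_{s-1}$ given $i_{<s}$. We may therefore replace $V^{s-1}$ by $\bar V=\mathbb E[V^{s-1}\mid M_{s-1},i_{<s},z]$.

Given the table, the indices and the sets $c_t$, the entries of $V^{s-1}$ are zero or are mean-zero functions of distinct $\eta_{tk}$. Jensen's inequality and Lemma 4 yield $\sum_j\|\bar V_j\|^2\le2S$. Spreadness then gives $\|\bar V_{j_s}\|^2\le4S/L$, so

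$$\sum_{s\in I}|\mathbb E\langle\Delta_s,R_s\rangle|\le\sqrt{4S/L}\sum_{s\in I}\|\Delta_s\|\le2\sqrt S\,\|\psi_{t_1}\| .$$

Finally, (2) bounds the contribution of $\Pi_{t_1}(\mathbf 1)$ by $4\sqrt S\|\psi_{t_1}\|$. The three contributions add up to (1). □

## C The Hard Problems

**Clusters** We need unit vectors $e_1,\dots,e_K\in\mathbb R^d$ such that

$$\Gamma_{jl}=\exp\big((1/\beta-1)(e_j^\top e_l-1)\big)\quad\text{satisfies}\quad\sum_{l\ne j}\Gamma_{jl}\le\frac1{100}\ \text{ for every }j.\tag{6}$$

Draw $2K$ vectors uniformly from $\{\pm d^{-1/2}\}^d$. Since $d\ge\beta^{-2}$, we have $\mathbb E\Gamma_{jl}\le e^{3/2-1/\beta}$ for $j\ne l$. If $K\le e^{1/\beta}/1800$, some realization has average off-diagonal row sum at most $1/200$. At least $K$ of its rows satisfy (6), and we keep those vectors.

**Data** A problem is specified by a table of signs $z_{jk}=(\xi_{jk},\omega_{jk})\in\{\pm1\}^2$ and a vector $\alpha\in[-a,a]^d$, where $a\le1/2$. For each cluster $j$ and type $\sigma\in\{-1,0,1\}$, there are $n/(3K)$ examples.

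- A *reference* has $\sigma=0$. Its view is always $(j,0,\xi_j)$.
- A *probe* has $\sigma=\pm1$. Its view is $(j,\sigma,b)$, where the $b_k\in\{\pm1\}$ are independent with means

$$\mu_k=\tfrac14\Big(\alpha_k\xi_{jk}+\sigma\sqrt{1-\alpha_k^2}\;\omega_{jk}\Big).$$

For a uniformly random table, the signs $\omega$ prevent the two views in a single sample from revealing $\alpha$.

**Encoder** For $|\theta|\le1/2$, let $f_\theta(j,\sigma,b)=\big(\sqrt{1-\beta}\,e_j,\ \sqrt\beta\,g_\theta(\sigma,b)\big)$, where

$$g_\theta(0,b)=\big(0,\ b/\sqrt d\big),\qquad g_\theta(\pm1,b)=\big(\sqrt{1-|\theta|^2},\ \theta\odot b\big).$$

These are unit vectors. For views $x,y$ in clusters $j,l$ with bits $b,b'$, we have $A_\theta(x,y)=\Gamma_{jl}e^{h_\theta(x,y)-1}$, where

$$h_\theta(x,y)=\begin{cases}1-\sum_k\theta_k^2(1-b_kb_k')&\text{for two probes},\\ \langle\theta,b\odot b'\rangle/\sqrt d&\text{for a probe and a reference},\\ \langle b,b'\rangle/d&\text{for two references}.\end{cases}$$

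**Lemma 6.** *There are absolute constants $\rho,a_0>0$ such that, for $\Theta=\{|\theta|\le\rho\}$ and $a\le a_0$, all these problems are $K$-regular. Moreover, there are matrices $D$ and $\Lambda_0$, depending on $z$ but not on $\alpha$, such that $\|D^{-1}\|_{\rm op}\le50$, $\|\Lambda_0\|_{\rm op}\le C$, and the minimizer $\theta^*$ satisfies*

$$\nabla\mathcal L(0)=D\alpha/\sqrt d,\qquad\big|D\alpha/\sqrt d+\Lambda_0\theta^*\big|\le Ca^2 .$$

*Proof.* Since $|h_\theta|\le1$, condition (6) gives $e^{-2}/K\le p_\theta(x)\le1.01/K$. Symmetry of $A_\theta$ then gives $H_\theta\le(1.01e^2)^2$. A view takes $d+O(\log(3K))=O(d)$ bits.

The function $h_\theta$ is a polynomial of degree at most two in $\theta$, with $|\nabla h|\le2$ and $\|\nabla^2h\|_{\rm op}\le4$. Differentiating the loss gives

$$\nabla^2\mathcal L=-\mathbb E\nabla^2h(x,x^+)+\mathbb E_x\mathbb E_Q\nabla^2h+\mathbb E_x\mathrm{Cov}_Q(\nabla h).\tag{7}$$

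Along a unit direction, the third derivative is the average over $x$ of $3\,\mathrm{Cov}_Q(h'',h')+\mathbb E_Q(h'-\mathbb E_Qh')^3$. So the Hessian is bounded and Lipschitz in operator norm, with absolute constants.

*The gradient at zero.* At $\theta=0$, the logits do not depend on the bits of any probe. The softmax probabilities of clusters and types therefore do not depend on $\alpha$. A probe anchor selects a probe with probability $q_0=2e/(2e+1)<0.845$.

Given an anchor in cluster $j$, let $W_{jl}$ be the probability that the selected negative lies in cluster $l$ and exactly one of the two is a reference. Then

$$W_{jj}\ge\frac23\cdot\frac{1-q_0}{1.01}\ge\frac1{10},\qquad W_{jl}\le\Gamma_{jl},\qquad\sum_lW_{jl}\le1 .$$

Only these mixed pairs contribute to the gradient at zero. Averaged over $\sigma$, the bits of a probe have mean $\alpha\odot\xi_j/4$. Hence $\nabla\mathcal L(0)=D\alpha/\sqrt d$, where $D$ is diagonal and, by (6),

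$$D_{kk}=\frac1{4K}\sum_{j,l}W_{jl}\,\xi_{jk}\xi_{lk}\in\Big[\frac1{50},1\Big].$$

*The Hessian at zero.* Write $\Lambda_\alpha=\nabla^2\mathcal L(0)$. The average of $\mu_k^2$ over $\sigma$ is $1/16$, so the first term of (7) equals $\frac54I$. The second is diagonal with entries $-\frac43q_0(1-v_k)$, where $|v_k|\le a^2/16$. The third is positive semidefinite. It follows that $\Lambda_\alpha\succeq I/10$.

We next show that $\|\Lambda_\alpha-\Lambda_0\|_{\rm op}\le Ca$. Only the covariance term remains to be checked. Split it into a second moment and the outer product of the means. For a reference anchor, the outer product has norm at most $a^2$. Everything else is a combination, with total absolute weight at most two, of matrices

$$\mathrm{diag}(u)\,\mathbb E[bb^\top]\,\mathrm{diag}(u)/d,\qquad\max_k|u_k|\le1,$$

where $b$ is the bit vector of a probe. Neither the weights nor $u$ depend on $\alpha$. Each entry of $\mathbb E[bb^\top]$ is within $a$ of its value at $\alpha=0$, so each such matrix changes by at most $a$ in operator norm.

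*The minimizer.* Choose $\rho\le1/2$ so that $\nabla^2\mathcal L\succeq I/20$ on $\Theta$. Since $|\nabla\mathcal L(0)|\le a$, we have $|\theta^*|\le20a$. For $a_0<\rho/20$, the minimizer is interior and $\nabla\mathcal L(\theta^*)=0$. Taylor's formula gives

$$|\nabla\mathcal L(0)+\Lambda_0\theta^*|\le Ca|\theta^*|+C|\theta^*|^2\le Ca^2 .\qquad\square$$

### C.1 Proof of Theorem 1

*Proof.* Draw $z$ uniformly. We will also draw $\alpha$ from a prior and bound the average excess loss. It suffices to treat deterministic learners, since we can condition on the learner's randomness.

*Spread intervals.* Under independent sampling, every interval of length at most $K$ is spread. We can therefore take $J\le2N/K$.

Under reshuffling, suppose $R$ examples remain in the current epoch, and take the next $L=\lceil RK/(2n)\rceil$ steps. Given the earlier indices and the other indices in this interval, $i_t$ is uniform on $R-L+1\ge R/2$ examples. At most $n/K$ of them lie in any one cluster. Each cluster thus has probability at most $\min\{1,2n/(RK)\}\le2/L$. Each interval multiplies $R$ by at most $1-K/(2n)$, so an epoch needs at most $1+(2n/K)\ln n$ intervals. Truncating the last interval at $N$ keeps it spread. Hence $J\le C(N/K)\log n$.

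*The score.* In coordinate $k$, the two views of a probe have joint probabilities

$$\pi(b,b')=\tfrac14(1+b\mu_k)(1+b'\mu_k)\ge\tfrac1{16}.$$

At a fixed $\alpha$, we can therefore generate them as follows. Independently for each coordinate, declare it blank with probability $1/4$. A blank coordinate receives a uniform pair $\eta_{tk}\in\{\pm1\}^2$. Any other coordinate is drawn from $\frac43(\pi-\frac1{16})$, using $U_t$. References have no blank coordinates. This is a stream of the form considered in Appendix B.

Let $\hat\alpha$ be any function of $(M_N,i_{\le N},z)$. For a probe, a coordinate is blank and equal to a specified pair with probability $1/16$. Differentiating the product law of the observations therefore gives

$$\partial_{\alpha_k}\mathbb E_\alpha\hat\alpha_k=\mathbb E_\alpha\Big[\hat\alpha_k\sum_t\mathbf 1\{k\in C_t\}\,16\,\partial_{\alpha_k}\pi(\eta_{tk})\Big].$$

Writing $\xi,\omega$ for the two signs in $z_{j_tk}$, direct calculation gives

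$$16\,\partial_{\alpha_k}\pi(b,b')=(b+b')\,\xi-\frac{\sigma\alpha_k}{\sqrt{1-\alpha_k^2}}(b+b')\,\omega+\frac{\sigma(1-2\alpha_k^2)}{2\sqrt{1-\alpha_k^2}}\,bb'\,\xi\omega .$$

After multiplication by $\mathbf 1\{k\in C_t\}$, each of the three terms has the form $2\zeta_{tk}\chi_{j_tk}$, with $\chi=\xi$, $\omega$ or $\xi\omega$. Each has mean zero, so we may replace $\hat\alpha$ by $\hat\alpha-\alpha$. Three applications of Lemma 5 yield

$$\Big|\sum_k\partial_{\alpha_k}\mathbb E_\alpha\hat\alpha_k\Big|\le84\sqrt{SJ}\,\big(\mathbb E_\alpha|\hat\alpha-\alpha|^2\big)^{1/2}.\tag{8}$$

*The risk.* Give the coordinates of $\alpha$ independent densities $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Their joint density $\varrho$ vanishes on the boundary, and $\int|\nabla\log\varrho|^2\varrho=\pi^2d/a^2$. Let $\mathcal E=\mathbb E|\hat\alpha-\alpha|^2$ under this prior. Integration by parts, followed by (8) and Cauchy–Schwarz, gives

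$$d=\int\Big(\sum_k\partial_{\alpha_k}\mathbb E_\alpha\hat\alpha_k\Big)\varrho+\int\langle\mathbb E_\alpha\hat\alpha-\alpha,\nabla\varrho\rangle\le\sqrt{\mathcal E}\Big(84\sqrt{SJ}+\frac{\pi\sqrt d}a\Big).$$

Substitute $S=Bd$, and choose $a=a_1/\sqrt{BJ}$ with $a_1\le\min\{a_0,1/100\}$. Then

$$\mathcal E/d\ge a^2/16.\tag{9}$$

Now take $\hat\alpha=-\sqrt d\,D^{-1}\Lambda_0\hat\theta$. This is allowed because $\hat\alpha$ may depend on $z$. Lemma 6 and strong convexity give

$$|\hat\alpha-\alpha|^2/d\le C|\hat\theta-\theta^*|^2+Ca^4\le C\big(\mathcal L(\hat\theta)-\mathcal L(\theta^*)\big)+Ca^4 .$$

For a small enough absolute constant $a_1$, the last term is at most $a^2/32$. By (9), the average excess loss is at least $c/(BJ)$, so some member of the family has at least this excess loss. The two bounds on $J$ give the two stated rates.

For a gradient estimator $\hat g$, apply (9) to $\hat\alpha=\sqrt d\,D^{-1}\hat g$ instead. □

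## D Proof of Theorem 2

*Proof.* We drop the subscript $\theta$.

*An ideal run.* First remove the limits on the pool size and on the number of negatives, and let $\tilde g$ be the unprojected output. Put $m(x)=\mathbb E_{Q(\cdot|x)}\nabla\ell(x,y)$, and let $\epsilon_u$ indicate that $x_u$ was admitted. Then

$$\tilde g=-\frac1T\sum_{u\le T}\nabla\ell(x_u,x_u^+)+\frac1{rT}\sum_{u\le T}\epsilon_um(x_u)+\frac1{rT}\sum_{t\ge1}X_t,$$

where $X_t$ is the sum of $\nabla\ell(x,y_t)-m(x)$ over the anchors that accept in round $t$. The first two terms together have mean $\nabla\mathcal L$ and variance at most $4G^2/(rT)$.

Since $\mathbb E_y[A(x,y)(\nabla\ell(x,y)-m(x))]=0$, the $X_t$ are martingale differences given the anchors and admissions. If $n_t$ anchors accept in round $t$, then $|X_t|\le2Gn_t$. Also, $\sum_t\mathbb En_t=rT$.

Given two admitted anchors $x_u,x_v$, the probability that both remain in round $t$ is at most the geometric mean of their separate probabilities of remaining. This mean is $(1-p(x_u))^{(t-u)/2}(1-p(x_v))^{(t-v)/2}$. Define

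$$F_y(k)=\mathbb E_x\big[A(x,y)(1-p(x))^{k/2}\big]\quad(k\ge0),$$

and set $F_y(k)=0$ for $k<0$. Since $1-\sqrt{1-p}\ge p/2$, we have $\sum_kF_y(k)\le2\,\mathbb E_x[A(x,y)/p(x)]$. Independence of the anchors gives

$$\sum_t\mathbb E\,n_t(n_t-1)\le r^2\,\mathbb E_y\sum_t\Big(\sum_{u\le T}F_y(t-u)\Big)^2\le r^2T\,\mathbb E_y\Big(\sum_kF_y(k)\Big)^2\le4r^2TH .$$

Consequently,

$$\mathbb E|\tilde g-\nabla\mathcal L|^2\le CG^2(1/r+H)/T.\tag{10}$$

*The actual run.* Couple the two runs. An anchor $x$ tests more than $\lambda/p(x)$ negatives with probability at most $e^{1-\lambda}=T^{-2}$. Outside an event of probability $1/T$, no anchor does so.

In that case, the pool in round $t$ contains only admitted anchors with $1\le t-u+1\le\lambda/p(x_u)$. The number of such anchors is a sum of independent indicators with mean at most $r\lambda K\le B/6$. By Chernoff's bound, it exceeds $B$ with probability at most $2^{-B}\le T^{-2}$.

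Thus, outside an event of probability $3/T$, the pool never overflows and every anchor left after round $2T$ has $p(x)<\lambda/T$. The missing contribution then has norm at most

$$\frac G{rT}\sum_{u\le T}\epsilon_u\mathbf 1\{p(x_u)<\lambda/T\},$$

whose second moment is at most $G^2(q^2+1/(rT))$. The final projection cannot increase the error, and on the exceptional event the error is at most $4G$. Combining these facts with (10) and $1/r\le1+6\lambda K/B$ proves the error bound. Markov's inequality gives $q\le\lambda K/T$.

*The number of clusters.* Let $Z(x)=e^{1/\beta}p(x)\ge e^{-1/\beta}$ and $U=\{x:Z(x)\le v\}$. Since $e^\ell\ge1+\ell$ and $\int_U\int_U\ell\,dP\,dP=|\int_Uf\,dP|^2/\beta\ge0$,

$$vP(U)\ge\int_U\int_Ue^{\ell}\,dP\,dP\ge P(U)^2 .$$

Hence $P(Z\le v)\le v$, and $\mathbb E[1/Z]\le1+\int_1^{e^{1/\beta}}du/u=1+1/\beta$. Multiplying by $e^{1/\beta}$ gives the bound on $K_\theta$. □

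### D.1 Proof of Theorem 3

*Proof.* The lower bound is Theorem 1.

For the upper bound, run $R=\lceil C_0^2\ln N\rceil$ steps of projected gradient descent with step size $1/C_0$. Estimate each gradient by Theorem 2, using $T=\lfloor N/(3R)\rfloor$, cluster bound $C_0K$ and pool size $\lfloor B/(2C_0)\rfloor$. The assumption on $N$ and the bound $p_\theta\ge1/(C_0K)$ give $q=0$. Each estimate therefore has conditional mean squared error at most

$$v^2=C\,\frac{K\log^2N}{BN}.$$

The pool occupies at most $Bd/2$ bits. Store the iterate and the accumulator with $O(\log(Nd))$ bits per coordinate, rounding the iterate toward zero. Then rounding changes each descent step by at most $1/N$, which can be absorbed into $v$. The assumption on $B$ keeps the total memory below $Bd$ bits.

An exact projected step is a contraction with factor $1-C_0^{-2}$ and fixes $\theta^*$. In the norm of Appendix B, we therefore have

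$$\|\theta_{k+1}-\theta^*\|\le(1-C_0^{-2})\|\theta_k-\theta^*\|+v/C_0 .$$

Iterating gives $\|\theta_R-\theta^*\|\le2/N+C_0v$. Since $\nabla\mathcal L(\theta^*)=0$, smoothness bounds the expected excess loss by $\frac{C_0}2\|\theta_R-\theta^*\|^2\le CK\log^2N/(BN)$. □
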